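\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\eps}{\varepsilon}

\title{The Expected-Loss Rule for Value at Risk\\ at a Fixed Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L_t$ be a compound Poisson loss with frequency $t$, and let $S\ge0$ be an independent loss with finite mean. We ask when $\VaR_\alpha(L_t+S)-\VaR_\alpha(L_t)\to\E[S]$ as $t\to\infty$ with $\alpha$ fixed. This rule holds for every $S$ if and only if the severity is nonarithmetic and satisfies Feller's stochastic compactness condition. We also determine the losses $S$ for which it holds for all nonarithmetic severities with a finite moment of order $\beta$: all $S$ if $\beta\ge2$, those with $\E[\exp(\theta S^{2-\beta})]<\infty$ for some $\theta>0$ if $1\le\beta<2$, and only constants if $\beta<1$. For a nonlattice random walk, the increments of every quantile converge to the mean step if the step has tails $O(x^{-2}\log x)$, and this bound cannot be relaxed by any factor tending to infinity. With no tail assumption on the walk, the rule holds at almost every level if $S$ has a finite third moment, and the exponent three is optimal.
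\end{abstract}

\section{Introduction}

When a loss factor $S$ is added to a risk profile $L$, capital measured by value at risk (VaR) changes by
\begin{equation}\label{delta}
\Delta_\alpha(L,S)=\VaR_\alpha(L+S)-\VaR_\alpha(L).
\end{equation}
We call the approximation $\Delta_\alpha(L,S)\approx\E[S]$ the \emph{expected-loss (EL) rule}. Kato (2017a) justified it in the limit $\alpha\to1$. In his theorem, $L$ and $S$ are independent and have regularly varying tails with indices $\beta$ and $\gamma>\beta+1$, and $L$ has an eventually non-increasing density.

The motivation was operational risk, for which the Basel II standard fixes $\alpha$ at $0.999$. A bank cannot move this level. What grows with the bank is the number of its losses. In this paper we therefore fix $\alpha$, let the loss frequency tend to infinity, and look for necessary and sufficient conditions for the EL rule. We keep independence, but assume neither regular variation nor a density.

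Both terms of (\ref{delta}) tend to infinity, and we need their difference up to $o(1)$. This depends on the distribution of $L$ near one prescribed quantile. For a general severity there is no limit law to describe that distribution, and the quantile may lie in a deep valley between two clusters of probability. Our results are as follows.
\begin{itemize}
\item In the compound Poisson model, the rule holds for every integrable $S\ge0$ exactly when the severity is nonarithmetic and in the Feller class (Theorem \ref{th1}).
\item For nonarithmetic severities that are subject only to a tail bound, we find the exact condition on $S$ (Theorem \ref{th2} and Corollary \ref{cor1}).
\item For a nonlattice random walk $W_n$ whose step $Y$ has tails $O(x^{-2}\log x)$, we have $\VaR_\alpha(W_{n+1})-\VaR_\alpha(W_n)\to\E[Y]$. The tail bound is sharp (Theorem \ref{th3}).
\item For an arbitrary nonlattice random walk, the rule holds at almost every level if $\E[|S|^3]<\infty$. No lower moment suffices (Theorem \ref{th4}).
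\end{itemize}

Most related work concerns $\alpha\to1$. This includes the single-loss approximation and its mean correction (B\"ocker and Kl\"uppelberg 2005, Degen 2010), the extension of Kato's theorem to spectral risk measures (Kato 2017b), and recent results on diversification with heterogeneous tails (Chen et al.\ 2026). For large portfolios, Zabell (1980) and Denuit and Robert (2021) study the conditional mean of one summand given the sum. Pomatto, Strack and Tamuz (2020) show that a suitably chosen independent noise turns a strict inequality of means into stochastic dominance. In our problem the noise is given by the model.

At a fixed level, Edgeworth expansions locate the quantiles of a nonlattice walk up to $o(1)$ if the third moment is finite; see Hall (1980) for the median. Local limit theorems extend to the Feller class (Feller 1967, Stone 1967, Griffin, Jain and Pruitt 1984), and the sufficiency part of Theorem \ref{th1} follows from them in a standard way. To our knowledge, the necessity part and Theorems \ref{th2}--\ref{th4} are new. Outside the Feller class we use a Harnack inequality for random walks. It is a quantitative form of the ratio limit theorem in Stone (1967), modelled on the gradient estimate of Hamilton (1993) for the heat equation. For necessity, a martingale run backwards in the frequency shows that the prescribed quantile must meet a point of low density.

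The results have two implications for risk management.
\begin{itemize}
\item[(a)] For the usual continuous parametric severities, an independent integrable factor eventually costs its EL as the frequency grows, even if its tail is fatter than that of the existing profile.
\item[(b)] If the severity has isolated groups of rare large losses, comparing tails does not justify the rule. It can fail for a lognormal $S$ and a severity with a finite moment of order $1.99$.
\end{itemize}

Section \ref{sec2} fixes notation, and Section \ref{sec3} records what local limit theory gives. The main results are in Section \ref{sec4}, followed by examples in Section \ref{sec5} and closing remarks in Section \ref{sec6}. The proofs are in the appendix.

\section{Notation and Model Settings}\label{sec2}

For $\alpha\in(0,1)$, put $\VaR_\alpha(Z)=\inf\{x:P(Z\le x)\ge\alpha\}$. Our main model is that of the loss distribution approach,
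\[
L_t=X_1+\dots+X_{N_t}.
\]
Here $N$ is a Poisson process of rate one, and the $X_i$ are independent copies of a severity $X>0$, independent of $N$. We write $F$ for the distribution function of $X$, and set $\bar F=1-F$ and $V(x)=\E[X^2;X\le x]$.

The additional loss $S$ is always independent of the existing profile and integrable. It is non-negative unless stated otherwise. We say that \emph{the EL rule holds for $(F,S)$ at level $\alpha$} if
\[
\Delta_\alpha(L_t,S)\longrightarrow\E[S]
\]
as $t\to\infty$ through the real numbers.

We also consider a portfolio $W_n=Y_1+\dots+Y_n$ of independent copies of a real random variable $Y$. We call $Y$ \emph{nonlattice} if $|\E[e^{i\xi Y}]|<1$ for all $\xi\ne0$.

A \emph{gauge} is a function $g:(0,\infty)\to(0,\infty)$ such that $g$ is non-decreasing, $g(x)/x$ is non-increasing, and $\liminf_{x\to\infty}g(x)/\log x>0$. We set $g(0)=0$. Examples are $\log(e+x)$ and $x^{2-\beta}$ with $1\le\beta<2$. A gauge is subadditive and continuous on $(0,\infty)$, and
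\begin{equation}\label{gauge}
g(b)\min\{1,y/b\}\le g(y),\qquad b,y>0.
\end{equation}

\section{A Basic Result}\label{sec3}

We use two conditions on the severity.
\begin{description}
\item[{[A1]}] $F$ is nonarithmetic, that is, it is not concentrated on $d\mathbb Z$ for any $d>0$.
\item[{[A2]}] $\limsup_{x\to\infty}x^2\bar F(x)/V(x)<\infty$.
\end{description}
Condition [A1] says that $L_1$ is nonlattice. Condition [A2] defines the Feller class. It holds if $\E[X^2]<\infty$. It also holds if $\bar F$ is regularly varying with any negative index, since $V(x)\ge(x/2)^2(\bar F(x/2)-\bar F(x))$.

\begin{proposition}\label{prop1}
Under {\rm[A1]} and {\rm[A2]}, the EL rule holds for every $S$ at every level.
\end{proposition}

Thus, for nonarithmetic regularly varying severities, the condition $\gamma>\beta+1$ of Kato (2017a) is replaced at a fixed level by $\E[S]<\infty$.

\section{Main Results}\label{sec4}

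The conditions of Proposition \ref{prop1} are necessary, even if the rule is required at only one level.

\begin{theorem}\label{th1}
Fix $\alpha\in(0,1)$ and a severity $F$. The EL rule holds at level $\alpha$ for every $S$ if and only if {\rm[A1]} and {\rm[A2]} hold. If {\rm[A2]} fails, there is an integrable $S\ge0$ such that $\limsup_{t\to\infty}\Delta_\alpha(L_t,S)=\infty$ at every level.
\end{theorem}

Condition [A2] requires some regularity of the tail. Suppose now that only an upper bound is known. For a gauge $g$, let $\mathcal T_g$ be the set of severities that satisfy [A1] and
\[
\bar F(x)=O(g(x)/x^2),\qquad x\bar F(x)\to0\qquad(x\to\infty).
\]
The second requirement follows from the first unless $g$ grows linearly.

\begin{theorem}\label{th2}
Fix $\alpha\in(0,1)$, a gauge $g$ and a loss $S$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] The EL rule holds for $(F,S)$ at level $\alpha$ for every $F\in\mathcal T_g$.
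\item[\rm(ii)] $\E[Se^{\theta g(S)}]<\infty$ for some $\theta>0$.
\end{itemize}
If {\rm(ii)} fails, there is a severity with a bounded density and $\E[X^2/g(X)]<\infty$ such that $\limsup_{t\to\infty}\Delta_\alpha(L_t,S)=\infty$ at every level.
\end{theorem}

In terms of moments, there are three regimes.

\begin{cor}\label{cor1}
Fix $\alpha\in(0,1)$ and $\beta>0$. The losses $S$ for which the EL rule holds at level $\alpha$ for all nonarithmetic severities with $\E[X^\beta]<\infty$ are:
\begin{itemize}
\item[\rm(i)] all integrable losses, if $\beta\ge2$;
\item[\rm(ii)] those with $\E[\exp(\theta S^{2-\beta})]<\infty$ for some $\theta>0$, if $1\le\beta<2$;
\item[\rm(iii)] the constants, if $\beta<1$.
\end{itemize}
\end{cor}

The exponent $2-\beta$ can be understood as follows. Losses of size $x$ and probability $x^{-\beta}$ begin to affect the VaR when $t$ is of order $x^\beta$. The outcomes with and without such a loss form two clusters. Ordinary losses bridge the distance between them with probability about $\exp(-cx^2/t)=\exp(-cx^{2-\beta})$. The rule fails if $S$ bridges it much more easily.

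Next we let the added loss be one more unit of the portfolio.

\begin{theorem}\label{th3}
\begin{itemize}
\item[\rm(i)] If $Y$ is nonlattice and $P(|Y|>x)=O(x^{-2}\log x)$, then for every $\alpha\in(0,1)$,
\[
\VaR_\alpha(W_{n+1})-\VaR_\alpha(W_n)\longrightarrow\E[Y].
\]
\item[\rm(ii)] Let $\omega(x)\to\infty$. There is an integrable $Y>0$ with a bounded density and $P(Y>x)=O(\omega(x)x^{-2}\log x)$ for which these increments are unbounded at every level.
\end{itemize}
\end{theorem}

The law of large numbers gives $\VaR_\alpha(W_n)/n\to\E[Y]$. Assertion (i) refines this in the way that Blackwell's theorem refines the elementary renewal theorem. By (ii), a finite mean does not suffice for the refinement. When $\E[Y]\ne0$, assertion (i) also says that the $n$ marginal capitals of Merton and Perold (1993) add up asymptotically to the total capital.

Finally, all tail conditions on the portfolio can be dropped if a null set of levels is excluded.

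\begin{theorem}\label{th4}
\begin{itemize}
\item[\rm(i)] Let $Y$ be any nonlattice random variable, and let $S$ be real with $\E[|S|^3]<\infty$. Then $\Delta_\alpha(W_n,S)\to\E[S]$ for Lebesgue-almost every $\alpha$.
\item[\rm(ii)] Let $S\ge0$ be integrable with $\E[S^r]=\infty$ for some $r<3$. There is a $Y>0$ with a bounded density such that $\limsup_n\Delta_\alpha(W_n,S)=\infty$ for every $\alpha$.
\end{itemize}
\end{theorem}

\begin{remark}
Under [A1], Theorem \ref{th4}(i) applies to $L_t$ along integer $t$. This is consistent with Theorem \ref{th2}, where the exceptional frequencies are real numbers that depend on $\alpha$.
\end{remark}

\section{Examples}\label{sec5}

\subsection{Generalized Pareto severities}

Kato (2017a, Section 5) takes a generalized Pareto severity with shape $2$. In one of his cases, $S$ is compound Poisson with frequency $10$, shape $0.8$ and scale $10^4$, so that $\E[S]=5\times10^5$. Here $\beta=0.5$ and $\gamma=1.25$, and his theorem shows that $\Delta_\alpha(L_t,S)\to\infty$ as $\alpha\to1$. Proposition \ref{prop1} shows that it tends to $5\times10^5$ as $t\to\infty$.

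Both effects are visible in his Table 2. For $t=10$ and $\alpha=0.999$ he reports a difference of $3.64\times10^6$ and a tail approximation of $3.14\times10^6$. The discrepancy equals $\E[S]$ to the reported precision. The tail approximation is of order $t^{-1/2}$, which suggests that convergence in $t$ is slow in this case.

\subsection{A single rare scenario}

Let each unit suffer a uniform loss on $(0,1)$ and, independently with probability $\rho=10^{-9}$, a further loss of $20{,}000$. For $n\le1.001\times10^6$, Hoeffding's inequality shows that the uniform losses sum to within $4000$ of $n/2$, except with probability less than $\delta=10^{-13}$. Hence
\[
|P(W_n\le z)-(1-\rho)^n|\le\delta\qquad\text{for }4000\le z-n/2<16{,}000.
\]
Let $n\approx1{,}000{,}500$ be the last integer with $(1-\rho)^n\ge0.999+\delta$. Then $(1-\rho)^{n+2}<0.999-\delta$. Two more units, with a total EL of about $1$, therefore raise $\VaR_{0.999}$ by more than $12{,}000$. Our counterexamples repeat this mechanism on infinitely many scales.

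\section{Concluding Remarks}\label{sec6}

We have characterized the severities for which the fixed-level EL rule holds for all additional losses, and the additional losses for which it holds under a given tail bound on the severity.

The failures found here do not occur for conditional VaR (CVaR) when $\E[X]<\infty$. Put $S'=S-\E[S]$ and $q_t=\VaR_\alpha(L_t)$. The formula $\mathrm{CVaR}_\alpha(Z)=\min_z\{z+\E[(Z-z)^+]/(1-\alpha)\}$ and Jensen's inequality give
\[
0\le\mathrm{CVaR}_\alpha(L_t+S')-\mathrm{CVaR}_\alpha(L_t)\le\frac{\E[\,|S'|\,;\,|L_t-q_t|\le|S'|\,]}{1-\alpha}.
\]
The right-hand side tends to zero because the concentration function of $L_t$ does.

Our theorems give no rates and do not treat a dependent $S$. We also leave open the exact borderline condition in Theorem \ref{th4}, and a criterion for an individual pair $(F,S)$ outside the Feller class.

\appendix
\section{Appendix: Proofs}

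The letters $c,C$ denote positive constants that may change from line to line and may depend on $\alpha$. Let $\eps\in(0,1)$, and let $U$ be uniform on $(0,\eps)$ and independent of everything else. Then $Z+U$ has the density
\[
p_Z(x)=\eps^{-1}P(x-\eps<Z\le x).
\]
For a real integrable $S$, put $S^*=|S-\E[S]|+1$ and $h(y)=P(S^*\ge|y|)$. The function $h$ is integrable.

Write $H_Y(x)=\E[\min\{1,Y^2/x^2\}]$. Truncation at $x$ and Chebyshev's inequality give
\begin{equation}\label{trunc}
P\big(\big|W_n-n\E[Y;|Y|\le x]\big|>x\big)\le nH_Y(x).
\end{equation}
The same holds with $(L_t,t,X)$ in place of $(W_n,n,Y)$.

\subsection{Local estimates}

\begin{lemma}\label{crit}
Let $Z$ be independent of a real integrable $S$, and let $q=\VaR_\alpha(Z+U)$. If
\begin{equation}\label{critint}
\int h(y)\left|\frac{p_Z(q+y)}d-1\right|dy<\tau\le1
\end{equation}
for some $d>0$, then $|\Delta_\alpha(Z,S)-\E[S]|\le\tau+\eps$.
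\end{lemma}

\begin{proof}
We have $P(Z+U\le q)=\alpha$. For $m=\E[S]\pm\tau$,
\[
P(Z+U+S\le q+m)-\alpha=\E\Big[\int_0^{m-S}p_Z(q+y)\,dy\Big].
\]
Since $|m-S|\le S^*$, this differs from $\pm\tau d$ by less than $\tau d$. Hence $\VaR_\alpha(Z+U+S)$ is within $\tau$ of $q+\E[S]$. Removing $U$ lowers each of the two VaRs by an amount in $[0,\eps]$.
\end{proof}

The next lemma is the local limit argument of Feller (1967) and Stone (1967), in the form that we need.

\begin{lemma}\label{llt}
Suppose that $B_j\to\infty$ and that $(Z_j-a_j)/B_j$ converges in law. Suppose also that, for some $A,c,\kappa>0$,
\[
|\E[e^{i\xi Z_j}]|\le\exp(-c|B_j\xi|^\kappa),\qquad1/B_j\le|\xi|\le A.
\]
Then the limit has a bounded continuous density $f$, and
\[
\limsup_j\ \sup_x\Big|B_jp_{Z_j}(x)-f\Big(\frac{x-a_j}{B_j}\Big)\Big|\le\frac{2\pi\|f\|_\infty}{A\eps}.
\]
\end{lemma}

\begin{proof}
The limiting characteristic function is integrable, which gives $f$. Let $w$ be continuous and integrable, with $\hat w(\xi)=\int e^{i\xi y}w(y)dy$ supported in $[-A,A]$. Then
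\[
B_j\E[w(x-Z_j)]=\frac{B_j}{2\pi}\int_{-A}^Ae^{-i\xi x}\,\E[e^{i\xi Z_j}]\,\hat w(\xi)\,d\xi.
\]
Substitute $\xi=s/B_j$. By dominated convergence, the expression equals $f((x-a_j)/B_j)\int w+o(1)$, uniformly in $x$. Selberg's majorant and minorant (see Vaaler 1985) are such functions $w_\pm$, with $w_-\le1_{[0,\eps)}\le w_+$ and $\int w_\pm=\eps\pm2\pi/A$. The assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
Put $H=H_X$, so that $H(x)=V(x)/x^2+\bar F(x)$ and $xH'(x)=-2V(x)/x^2$ almost everywhere. By [A2], there are $\kappa,x_0>0$ with $2V(x)/x^2\ge\kappa H(x)$ for $x\ge x_0$. Thus $x^\kappa H(x)$ is non-increasing on $[x_0,\infty)$.

For large $t$, define $B_t$ by $tH(B_t)=1$. Then $B_t\to\infty$, $B_t^\kappa=O(t)$, and $tH(aB_t)\le a^{-\kappa}$ for $a\ge1$. By (\ref{trunc}), the variables $(L_t-a_t)/B_t$ are tight when $a_t$ is a median of $L_t$. For $1/B_t\le|\xi|\le1/x_0$,
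\[
-\log|\E[e^{i\xi L_t}]|=t\E[1-\cos\xi X]\ge\tfrac13t\xi^2V(1/|\xi|)\ge\tfrac\kappa6|B_t\xi|^\kappa.
\]
For $1/x_0\le|\xi|\le A$, the left-hand side is at least $ct$ by [A1]. So Lemma \ref{llt} applies, for every $A$, along any sequence on which $(L_t-a_t)/B_t$ converges in law.

The limit is infinitely divisible, and every positive power of the modulus of its characteristic function is integrable. For such a law, the zero set of the continuous density $f$ is empty or a closed half-line (Sharpe 1969). Hence its $\alpha$-quantile $z$ is unique and $f(z)>0$. Put $q=\VaR_\alpha(L_t+U)$ and $d=f(z)/B_t$. Then $(q-a_t)/B_t\to z$, so $p_{L_t}(q+y)/d$ is uniformly bounded and tends to one for each $y$. The integral in (\ref{critint}) therefore tends to zero. Since $\eps$ is arbitrary, the EL rule holds along the sequence, and tightness completes the proof.
\end{proof}

\subsection{A Harnack inequality for nonlattice walks}

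The following lemma needs no tail assumption.

\begin{lemma}\label{harnack}
Let $Y$ be nonlattice and let $\eps,\eta\in(0,1)$. Fix any sufficiently large $K$, and put $\sigma^2=\mathrm{Var}(Y\mid|Y|\le K)$ and $v=\sigma^2\lfloor n/2\rfloor$. There are $c,C>0$ with the following property. For all large $n$ and every $R$ independent of $W_n$, there is a function $u=(2\pi v)^{-1/2}e^{-D}$, with $0\le D<\infty$ and $\int u\le2$, such that:
\begin{itemize}
\item[\rm(a)] $|p_{W_n+R}-u|\le\eta u+\zeta$, where $\zeta\ge0$ and $\|\zeta\|_1+\|\zeta\|_\infty\le e^{-cn}$;
\item[\rm(b)] $|\sqrt{D(x)}-\sqrt{D(x')}|\le|x-x'|/\sqrt v$ for all $x,x'$;
\item[\rm(c)] $\int|u(x+y)/u(x)-1|^4u(x)\,dx\le Cy^4/n^2$ for $|y|\le\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: extracting bounded steps.} Fix $A>2\pi/(\eps\eta)$. Let $\mu$ be the law of $Y$ given $|Y|\le K$, and let $\chi$ be its characteristic function. The sets $\{\xi:|\chi(\xi)|=1\}$ are closed subgroups of $\mathbb R$. They decrease to $\{0\}$ as $K\to\infty$, and so are eventually discrete. For large $K$ we therefore have $|\chi(\xi)|<1$ for $0<|\xi|\le A$, and also $P(|Y|\le K)\ge3/4$.

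Let $j=\lfloor n/2\rfloor$, and let $G_j$ be a sum of $j$ independent variables with law $\mu$. Outside an event of exponentially small probability, at least $j$ steps of $W_n$ lie in $[-K,K]$. Conditioning on which steps do so, we obtain
\begin{equation}\label{split}
p_{W_n+R}=p_{G_j}*r+\zeta_0.
\end{equation}
Here $r$ is a non-zero measure of mass at most one, and $\zeta_0\ge0$ is exponentially small in $L^1$ and $L^\infty$.

\emph{Step 2: proof of} (a). Let $m$ be the mean of $\mu$ and $I$ its Cram\'er rate function. Near $m$ the function $I$ is smooth, with $I(m)=I'(m)=0$ and $I''(m)=\sigma^{-2}$. Choose $\tilde I\in C^2(\mathbb R)$ equal to $I$ near $m$, with $\frac12\sigma^{-2}\le\tilde I''\le2\sigma^{-2}$. Define
\[
\psi(x)=j\tilde I(x/j),\qquad\varphi=(2\pi v)^{-1/2}e^{-\psi},\qquad u=\varphi*r.
\]
Then $\min\psi=\psi(jm)=0$ and $1/(2v)\le\psi''\le2/v$. In particular, $D\ge0$ and $\int u\le\sqrt2$.

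For $x/j$ near $m$, exponential tilting with $\lambda=I'(x/j)$ gives
\[
p_{G_j}(x)=e^{-\psi(x)}\eps^{-1}\E_\lambda\big[e^{\lambda(x-G_j)};\,x-\eps<G_j\le x\big].
\]
Consider any sequence with $j\to\infty$ and $x/j\to m$, so that $\lambda\to0$. Under the tilted law, $(G_j-x)/\sqrt v$ is asymptotically standard normal. The tilted step law is eventually at least $\mu/2$. Its characteristic function then has modulus at most $(1+|\chi(\xi)|)/2\le e^{-c\xi^2}$ on $[-A,A]$. Lemma \ref{llt} yields
\[
\limsup|p_{G_j}(x)/\varphi(x)-1|\le2\pi/(A\eps)<\eta.
\]
As the sequence was arbitrary, there is $a>0$ such that $|p_{G_j}-\varphi|\le\eta\varphi$ on $\{|x/j-m|\le a\}$ for all large $j$. Off this set both functions are exponentially small in $L^1$ and $L^\infty$, by Hoeffding's inequality and the lower bound on $\psi''$. Convolution with $r$ and (\ref{split}) give (a).

\emph{Step 3: proof of} (b). Since $\psi\ge0$ and $\psi''\le2/v$, we have $(\psi')^2\le4\psi/v$. Fix $x$, and let $\langle\cdot\rangle$ denote the mean under the probability measure $e^{D(x)-\psi(x-z)}r(dz)$. By Jensen's inequality,
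\[
\langle\psi(x-z)\rangle\le\log\langle e^{\psi(x-z)}\rangle\le D(x).
\]
Hence $|D'(x)|=|\langle\psi'(x-z)\rangle|\le2\sqrt{D(x)/v}$, which gives (b).

\emph{Step 4: proof of} (c). Write $x=jm+w\sqrt v$ and $y=s\sqrt v$, where $s$ is bounded. Then $|\psi(x+y)-\psi(x)|\le2|s|(|w|+|s|)$ and $\varphi(x)dx\le e^{-w^2/4}dw$. The inequality $|e^a-1|\le|a|e^{|a|}$ now gives (c) with $\varphi$ in place of $u$. Finally,
\[
\frac{u(x+y)}{u(x)}-1=\Big\langle\frac{\varphi(x+y-z)}{\varphi(x-z)}-1\Big\rangle,
\]
so Jensen's inequality and Fubini's theorem transfer the bound to $u$.
\end{proof}

\subsection{Validity of the rule outside the Feller class}

\begin{proposition}\label{prop2}
Let $g$ be a gauge. Let $Y$ be nonlattice, with $P(|Y|>x)=O(g(x)/x^2)$ and $xP(|Y|>x)\to0$. Let $R_n$ be independent of $W_n$, with $|R_n|$ stochastically smaller than $|Y|$. If $S$ is real and $\E[|S|e^{\theta g(|S|)}]<\infty$ for some $\theta>0$, then $\Delta_\alpha(W_n+R_n,S)\to\E[S]$ for every $\alpha$.
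\end{proposition}

We may assume that $g(x)/x\to0$. Indeed, the function
\[
g_0(x)=\sup_{y>0}\ \min\{1,x/y\}\,y^2P(|Y|>y)
\]
is non-decreasing and at least $x^2P(|Y|>x)$, and $g_0(x)/x$ decreases to zero. So $g$ may be replaced by the smaller gauge $\min\{g,\max\{g_0,\sqrt x\}\}$. After enlarging the constant, the tail bound holds for all $x>0$.

Define $b=b_n$ by $b^2=ng(b)$. For large $n$,
\begin{equation}\label{bn}
\sqrt n\le b=o(n),\qquad c\log n\le g(b)=o(n).
\end{equation}
We first show that there is some mass within $O(b)$ of the quantile.

\begin{lemma}\label{mass}
In the setting of Proposition \ref{prop2}, suppose that $\E[Y^2]=\infty$. Put $Z=W_n+R_n+U$ and $q=\VaR_\alpha(Z)$. Then $P(|Z-q|\le Cb)\ge c/\log n$ for large $n$.
\end{lemma}

\begin{proof}
Put $H=H_Y$ and $\alpha_0=\min\{\alpha,1-\alpha\}$, and define $B$ by $nH(B)=1$. Note that $P(|R_n+U|>2b)\le C/n$. For $1\le y\le x$,
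\begin{equation}\label{Hdiff}
x^2H(x)-y^2H(y)=2\int_y^xsP(|Y|>s)\,ds\le Cg(x)\log(x/y).
\end{equation}
We distinguish two cases according to a constant $M\ge1$, which is chosen in the first.

\emph{Case $B\ge Mb$.} Here $ng(B)\le Bb$. By (\ref{Hdiff}) with $y=1$, we have $B^2\le CBb\log B$, and hence $b/B\ge c/\log n$. Let $Y'=\max\{-B,\min\{Y,B\}\}$. Since $\E[Y^2]=\infty$, we have $\E[Y']^2=o(\E[Y'^2])$, so $n\mathrm{Var}(Y')\sim B^2$. Moreover,
\[
nP(|Y|>B)+n\E[|Y'|^3]/B^3\le Cng(B)/B^2\le Cb/B.
\]
By the Berry--Esseen theorem, the distribution function of $Z$ is uniformly within $C_1b/B$ of a normal one whose standard deviation is asymptotic to $B$. The term $R_n+U$ is absorbed in this error, and $C_1$ does not depend on $M$.

If $C_1/M<\alpha_0/2$, then $q$ lies between the normal quantiles of orders $\alpha_0/2$ and $1-\alpha_0/2$. The normal density is then at least $c_1/B$ on $[q,q+B]$, where $c_1$ depends only on $\alpha$. Put $C_2=(2C_1+1)/c_1$, and fix $M>\max\{1,C_2,2C_1/\alpha_0\}$. Then
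\[
P(q<Z\le q+C_2b)\ge b/B\ge c/\log n.
\]

\emph{Case $B<Mb$.} For $T\ge M$, inequality (\ref{Hdiff}) gives
\[
nH(Tb)\le M^2/T^2+C(\log T)/T.
\]
Fix $T$ so that this is less than $\alpha_0/2$. By (\ref{trunc}), some interval of length $2(T+2)b$ contains $Z$ with probability greater than $1-\alpha_0$. That interval contains $q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
If $\E[Y^2]<\infty$, Lemma \ref{llt} applies for every $A$, with $B_n=\sqrt n$, $\kappa=2$ and a normal limit. We conclude as in Proposition \ref{prop1}.

Suppose that $\E[Y^2]=\infty$. Fix $\eps,\eta$ and apply Lemma \ref{harnack}. We can make $\sigma$ as large as we wish by increasing $K$. The constants $C$ below do not depend on $K$. Write $p=p_{W_n+R_n}$, and let $q$ be as in Lemma \ref{mass}.

By that lemma, there is $x$ with $|x-q|\le Cb$ and $p(x)\ge c/(b\log n)$. By (a) and (\ref{bn}),
\[
D(x)\le\tfrac12\log g(b)+\log\log n+O(1)=o(g(b)).
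\]
Since $b/\sqrt n=\sqrt{g(b)}$, property (b) gives, for large $n$,
\[
D(q)\le C\sigma^{-2}g(b)=o(n).
\]
Hence $\|\zeta\|_\infty/u(q)\to0$. By (b) again, $u(q+y)/u(q)\to1$ for each fixed $y$. For all $y$, property (b) and (\ref{gauge}) give
\begin{align*}
\log\frac{u(q+y)}{u(q)}&\le\min\Big\{D(q),\ \frac{2|y|\sqrt{D(q)}}{\sqrt v}\Big\}\\
&\le\frac{C}{\sigma^2}\,g(b)\min\Big\{1,\frac{|y|}b\Big\}\le\frac C{\sigma^2}\,g(|y|).
\end{align*}
Choose $K$ so that $C/\sigma^2\le\theta$. Because $g$ is subadditive,
\[
\int h(y)e^{\theta g(|y|)}dy\le2\E[S^*e^{\theta g(S^*)}]<\infty.
\]
Dominated convergence and (a) now show that the integral in (\ref{critint}), with $d=u(q)$, has upper limit at most $\eta\|h\|_1$. Apply Lemma \ref{crit} and let $\eta,\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}, {\rm(ii)}$\Rightarrow${\rm(i)}]
Take $Y=L_1$, $n=\lfloor t\rfloor$ and $R_n=L_t-L_n$, along any sequence $t\to\infty$ with distinct integer parts. The bound
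\[
P(L_1>x)\le\E[N_1\bar F(x/N_1);N_1\ge1]
\]
shows that $L_1$ inherits both tail conditions from $F$. Proposition \ref{prop2} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}{\rm(i)}]
Apply Proposition \ref{prop2} with $g(x)=\log(e+x)$, $\theta=1/2$, $R_n=0$, and $S$ a copy of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}{\rm(i)}]
Fix $\eps,\eta$, and apply Lemma \ref{harnack} with $R=0$. Write $p=p_{W_n}$. By (a),
\[
J_n(x):=\int h(y)\Big|\frac{p(x+y)}{u(x)}-1\Big|dy\le\eta\|h\|_1+2J'(x)+2J''(x)+J'''(x).
\]
Here $J'$ and $J''$ are the integrals of $h(y)|u(x+y)/u(x)-1|$ over $|y|\le\sqrt n$ and $|y|>\sqrt n$, and $J'''(x)=\int h(y)\zeta(x+y)dy/u(x)$. Minkowski's inequality with (c), and Fubini's theorem, give
\[
\int(J')^4u\le\frac C{n^2},\qquad\int J''u\le4\int_{|y|>\sqrt n}h(y)\,dy,\qquad\int J'''u\le\|h\|_1e^{-cn}.
\]
All three bounds are summable in $n$, because $\int y^2h(y)dy=\frac23\E[(S^*)^3]<\infty$.

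Let $E_n=\{x:J_n(x)\ge\eta(\|h\|_1+5)\}$. Markov's inequality and $p\le2u+\zeta$ give $\sum_n\int_{E_n}p<\infty$. Now $\int_{E_n}p$ is the Lebesgue measure of the set of $\alpha$ with $\VaR_\alpha(W_n+U)\in E_n$. For small $\eta$, the Borel--Cantelli lemma and Lemma \ref{crit} therefore yield
\[
\limsup_n|\Delta_\alpha(W_n,S)-\E[S]|\le\eta(\|h\|_1+5)+\eps
\]
for almost every $\alpha$. Let $\eta,\eps\to0$ along a sequence.
\end{proof}

\subsection{Necessity and sharpness}

We use two elementary inequalities. If $S\ge0$ is independent of $Z$, then
\begin{equation}\label{push}
P(Z+S\le z)\le P(Z\le z)-P(S\ge x)\,P(z-x<Z\le z).
\end{equation}
Next, let $A$ be a random walk with steps in $[0,K]$, or a compound Poisson process with such jumps and rate at most one. Bernstein's maximal inequality gives
\begin{equation}\label{bern}
P\Big(\sup_{t\le T}|A_t-\E[A_t]|>a\Big)\le2\exp\Big(-\frac{a^2}{2TK^2+2Ka}\Big).
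\end{equation}

A valley of small total mass must contain points of low density. However, these points move as $t$ changes, and we must show that the quantile meets one of them.

\begin{lemma}\label{valley}
Let $x>0$ and $\rho=\bar F(x)>0$. Define $t_0<t_1$ by $e^{-\rho t_0}=\sqrt\alpha$ and $e^{-\rho t_1}=\alpha^2$. Let $A_t$ be the sum of the losses in $L_t$ that do not exceed $x$, and write $\E[A_t]=mt$. Suppose that
\[
P\Big(\sup_{t\le t_1}|A_t-mt|>x/8\Big)\le\delta,\qquad0<\delta<\min\{\alpha/2,\ \alpha-\alpha^2,\ \sqrt\alpha-\alpha\}.
\]
Then there is $t\in[t_0,t_1]$ with
\[
\Delta_\alpha(L_t,S)\ge\ell:=\min\Big\{\frac x8,\ \frac{\alpha^3xP(S\ge x)}{128\,\delta}\Big\}.
\]
\end{lemma}

\begin{proof}
We may assume that $\ell>0$. Write $F_t(z)=P(L_t\le z)$. Suppose that $|A_t-mt|\le x/8$. Then $L_t\le mt+x/8$ if no loss exceeds $x$, and $L_t>mt+7x/8$ otherwise. Thus, for $t\le t_1$, the interval $(mt+x/8,mt+7x/8]$ has mass at most $\delta$, and
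\begin{equation}\label{flat}
|F_t(z)-e^{-\rho t}|\le\delta\quad\text{if }\ \frac x8\le z-mt\le\frac{7x}8,\qquad F_t\Big(mt-\frac x4\Big)\le\delta.
\end{equation}
The interval $(mt_1+3x/8,mt_1+5x/8]$ contains at least $x/(8\ell)$ disjoint intervals of length $\ell$. One of them, say $(z,z+\ell]$, satisfies $F_{t_1}(z+\ell)-F_{t_1}(z)\le8\delta\ell/x$.

Let $L'$ be a copy of the process $L$. For $0\le s\le t_1-t_0$, put
\[
z_s=z-L'_s,\qquad M_s=F_{t_1-s}(z_s),\qquad Q_s=F_{t_1-s}(z_s+\ell)-F_{t_1-s}(z_s).
\]
Then $Q_s$ is the conditional probability of $\{z<L'_{t_1}\le z+\ell\}$ given the path up to time $s$. So $Q$ is a non-negative right-continuous martingale. By Doob's inequality,
\begin{equation}\label{doob}
\sup_sQ_s\le32\alpha^{-2}\delta\ell/x
\end{equation}
except with probability at most $\alpha^2/4$. With probability at least $\alpha^{3/2}(1-\delta)\ge\alpha^2/2$, the path $L'$ has no jump larger than $x$ and satisfies $|L'_s-ms|\le x/8$ on $[0,t_1-t_0]$. Fix a path with these two properties and (\ref{doob}). Along it,
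\begin{equation}\label{inside}
m(t_1-s)+x/4\le z_s<z_s+\ell\le m(t_1-s)+3x/4.
\end{equation}

By (\ref{flat}), we have $M_0<\alpha<M_{t_1-t_0}$. The function $M$ is continuous between the finitely many jumps of $L'$, and it cannot jump upwards. Hence $M_s=\alpha$ for some $s$. Put $t=t_1-s$, so that $\VaR_\alpha(L_t)\le z_s$. By (\ref{flat}) and (\ref{inside}),
\[
P(z_s+\ell-x<L_t\le z_s+\ell)\ge\alpha-\delta\ge\alpha/2.
\]
Now (\ref{push}), (\ref{doob}) and the definition of $\ell$ give
\[
P(L_t+S\le z_s+\ell)\le\alpha+32\alpha^{-2}\delta\ell/x-\tfrac\alpha2P(S\ge x)<\alpha.
\]
Therefore $\VaR_\alpha(L_t+S)\ge z_s+\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Sufficiency is Proposition \ref{prop1}. If $F$ is concentrated on $d\mathbb Z$, let $S$ be uniform on $\{0,d\}$. Then $\Delta_\alpha(L_t,S)\in d\mathbb Z$ while $\E[S]=d/2$, so the rule fails.

If [A2] fails, choose $1\le x_k\uparrow\infty$ such that the numbers $\epsilon_k=V(x_k)/(x_k^2\bar F(x_k))$ are positive and $\sum_k\sqrt{\epsilon_k}\le1$. Let $S=x_k$ with probability $\sqrt{\epsilon_k}/x_k$, and let $S=0$ otherwise. Then $\E[S]\le1$. Fix any $\alpha$. By Kolmogorov's inequality, Lemma \ref{valley} applies for large $k$ with $x=x_k$ and $\delta=128\log(1/\alpha)\,\epsilon_k$. It gives frequencies tending to infinity at which
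\[
\Delta_\alpha(L_t,S)\ge c\min\{x_k,\epsilon_k^{-1/2}\}\longrightarrow\infty.\qedhere
\]
\end{proof}

The remaining distributions are built in stages. The number $K_k$ bounds the support of the stages before the $k$th, and $K_1=1$. The mass not assigned at any stage is spread uniformly on $(0,1]$. None of the constructions depends on $\alpha$.

\begin{proof}[End of the proof of Theorem \ref{th2}]
Suppose that (ii) fails. Then, for every $\theta>0$,
\begin{equation}\label{heavy}
\limsup_{x\to\infty}xP(S\ge x)e^{\theta g(x)}=\infty.
\end{equation}
Otherwise, splitting into dyadic intervals and using $g(2x)\le2g(x)$ would give
\[
\E[Se^{\theta g(S)/4}]\le C+C\sum_{i\ge0}e^{-\theta g(2^i)/2}<\infty.
\]

At stage $k$, spread mass $\rho_k=2^{-k}g(x_k)/x_k^2$ uniformly on $(x_k,2x_k]$, and set $K_{k+1}=2x_k$. By (\ref{heavy}), we can choose $x_k>K_k$ so that $\rho_k\le2^{-k-1}$ and
\[
\Gamma_k:=\frac{g(x_k)}{k2^kK_k^2}\ge1,\qquad x_kP(S\ge x_k)\ge e^{-\Gamma_k}.
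\]
The severity has a bounded density and $\E[X^2/g(X)]<\infty$. In particular, it belongs to $\mathcal T_g$.

In Lemma \ref{valley} with $x=x_k$, the jumps of $A$ are at most $K_k$, and $t_1\le C/\rho_k$. Since $g(x_k)\le g(1)x_k$, inequality (\ref{bern}) allows us to take $\delta=2e^{-ck\Gamma_k}$. Along frequencies tending to infinity, we obtain
\[
\Delta_\alpha(L_t,S)\ge c'\min\{x_k,e^{(ck-1)\Gamma_k}\}\longrightarrow\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Assertion (i) follows from Proposition \ref{prop1}, and (ii) from Theorem \ref{th2} with $g(x)=x^{2-\beta}$. In (iii), constants clearly satisfy the rule. If $S$ has no exponential moment, (ii) provides a counterexample with finite mean. So let $S$ be non-constant with an exponential moment, and choose $0\le s<\E[S]$ with $P(S\le s)>0$.

At stage $k$, put $T_k=\exp(kK_k)$, place mass $1/T_k$ at $a_k=kK_kT_k=T_k\log T_k$, and set $K_{k+1}=a_k$. All moments of order less than one are finite. Let $\rho=P(X\ge a_k)$, which is of order $1/T_k$. For large $k$, define $t$ by
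\[
e^{-\rho t}=\alpha-e^{-\sqrt k\,T_k}.
\]
Then $t$ is of order $T_k$, and $\VaR_\alpha(L_t)\ge a_k$. Let $A_t$ be the sum of the losses not exceeding $K_k$. Since $\E[e^{A_t/K_k}]\le e^{2t}$ and $S$ has an exponential moment, $P(A_t+S>a_k)=O(e^{-ckT_k})$.

Consider the disjoint events that there is no loss above $K_k$, and that $L_t$ consists of a single loss of size $a_k$. They give
\[
P(L_t+S\le a_k+s)\ge\alpha-e^{-\sqrt k\,T_k}-O(e^{-ckT_k})+\frac t{T_k}e^{-t}P(S\le s).
\]
This exceeds $\alpha$ for large $k$. Hence $\Delta_\alpha(L_t,S)\le s<\E[S]$ along frequencies tending to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}{\rm(ii)}]
At stage $k$, spread mass $\rho_k=kK_k^2x_k^{-2}\log x_k$ uniformly on $(x_k,2x_k]$, and set $K_{k+1}=2x_k$. With $\rho_0=1/2$, take $x_k>2K_k$ so large that
\[
\rho_k\le\min\{x_k^{-3/2},\rho_{k-1}/2\},\qquad\omega\ge kK_k^2\ \text{ on }[\sqrt{x_k},\infty).
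\]
Then $\E[Y]<\infty$. For $K_k\le y<2x_k$ we have $P(Y>y)\le2\rho_k$. This is at most $2y^{-2}$ if $y\le\sqrt{x_k}$, and at most $16\,\omega(y)y^{-2}\log y$ otherwise.

Fix $\alpha$ and a large $k$. Write $x=x_k$, $\rho=P(Y>x)$ and $m=\E[Y;Y\le K_k]$. For $n\le C/\rho$, inequality (\ref{bern}) shows that the steps not exceeding $K_k$ sum to within $x/8$ of $mn$, except with probability at most $\delta=2x^{-ck}=o(\rho)$. As in (\ref{flat}),
\[
|P(W_n\le z)-(1-\rho)^n|\le\delta\qquad\text{if }\ x/8\le z-mn\le7x/8.
\]
Let $n$ be the last integer with $(1-\rho)^n\ge\alpha+\delta$. Then $(1-\rho)^{n+2}<(\alpha+\delta)(1-\rho)<\alpha-\delta$. Consequently,
\[
\VaR_\alpha(W_n)\le mn+x/8,\qquad\VaR_\alpha(W_{n+2})\ge mn+7x/8.
\]
One of the two increments is at least $3x_k/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}{\rm(ii)}]
Choose $s\in(r,3)$ and $\nu\in(1,2)$ with $s<1+\nu$. There are arbitrarily large $x$ with $P(S\ge x)\ge x^{-s}$. At stage $k$, choose such an $x_k\ge\exp(4kK_k)$, and set $K_{k+1}=2x_k$. Spread mass $x_k^{-\nu}$ uniformly on $(x_k,2x_k]$, and mass $kx_k^{-2\nu}$ uniformly on $[x_k/4,3x_k/4]$. We call the latter values \emph{middle steps}. They keep the quantile in the valley at some integer time.

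Fix $\alpha$ and a large $k$. Write $x=x_k$, $\rho'=kx^{-2\nu}$, $m=\E[Y;Y\le K_k]$ and $\rho=P(Y>K_k)\sim x^{-\nu}$. For $n\le Cx^\nu$, inequality (\ref{bern}) shows that the steps not exceeding $K_k$ sum to within $x/16$ of $mn$, except with probability at most $\delta=x^{-4}$.

Let $n$ be the first integer with $(1-\rho)^n<\alpha-\delta$. Then $n$ is of order $x^\nu$, and $n\rho'$ is of order $k\rho$. Any step above $K_k$ is at least $x/4$, so
\[
P(W_n\le mn+x/16)\le(1-\rho)^n+\delta<\alpha.
\]
Counting the outcomes with no step above $K_k$, and those whose only such step is a middle step, we get
\[
P(W_n\le mn+13x/16)\ge(\alpha-\delta)(1-\rho)(1+n\rho')-\delta>\alpha.
\]
Thus $q=\VaR_\alpha(W_n)$ lies in $(mn+x/16,mn+13x/16]$.

Outside the exceptional event, $W_n\in[q,q+k]$ requires a middle step. Such a step has conditional density at most $2/x$. Hence
\[
P(W_n\le q+k)\le\alpha+\delta+2n\rho'k/x=\alpha+O(k^2x^{-1-\nu}).
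\]
Also $P(q+k-x<W_n\le q+k)\ge\alpha-\delta$. By (\ref{push}),
\[
P(W_n+S\le q+k)\le\alpha+O(k^2x^{-1-\nu})-(\alpha-\delta)x^{-s}<\alpha
\]
for large $k$. Therefore $\Delta_\alpha(W_n,S)\ge k$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item B\"ocker, K. and Kl\"uppelberg, C. (2005). Operational VaR: a closed-form approximation. \emph{Risk} 18(12), 90--93.
\item Chen, Y., Cheung, K. C., Ling, H. K., Tang, Q. and Yam, S. C. P. (2026). Asymptotic diversification of Value-at-Risk with heterogeneous tails. arXiv:2611.41694.
\item Degen, M. (2010). The calculation of minimum regulatory capital using single-loss approximations. \emph{J. Oper. Risk} 5(4), 3--17.
\item Denuit, M. and Robert, C. Y. (2021). From risk sharing to pure premium for a large number of heterogeneous losses. \emph{Insurance Math. Econom.} 96, 116--126.
\item Feller, W. (1967). On regular variation and local limit theorems. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} II, Part 1, 373--388.
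\item Griffin, P. S., Jain, N. C. and Pruitt, W. E. (1984). Approximate local limit theorems for laws outside domains of attraction. \emph{Ann. Probab.} 12, 45--63.
\item Hall, P. (1980). On the limiting behaviour of the mode and median of a sum of independent random variables. \emph{Ann. Probab.} 8, 419--430.
\item Hamilton, R. S. (1993). A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.} 1, 113--126.
\item Kato, T. (2017a). Theoretical sensitivity analysis for quantitative operational risk management. \emph{Int. J. Theor. Appl. Finance} 20. arXiv:1104.0359.
\item Kato, T. (2017b). Asymptotic analysis for spectral risk measures parameterized by confidence level. arXiv:1711.07335.
\item Merton, R. C. and Perold, A. F. (1993). Theory of risk capital in financial firms. \emph{J. Appl. Corporate Finance} 6(3), 16--32.
\item Pomatto, L., Strack, P. and Tamuz, O. (2020). Stochastic dominance under independent noise. \emph{J. Political Economy} 128, 1877--1900.
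\item Sharpe, M. (1969). Zeroes of infinitely divisible densities. \emph{Ann. Math. Statist.} 40, 1503--1505.
\item Stone, C. (1967). On local and ratio limit theorems. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} II, Part 2, 217--224.
\item Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 183--216.
\item Zabell, S. L. (1980). Rates of convergence for conditional expectations. \emph{Ann. Probab.} 8, 928--941.
\end{list}

\end{document}
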